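# Convergence Rates of Sequential Monte Carlo Inference for Probabilistic Programs with Unboundedly Many Resamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) inference for a probabilistic program runs $J$ executions side by side, and resamples them until all have finished. Lundén, Borgström, and Broman proved that, under mild conditions, any placement of the resampling points is correct, and left open when a central limit theorem holds. We study their bootstrap particle filter, which applies multinomial resampling to finished and unfinished executions alike, and make four contributions. (i) The usual $J^{-1/2}$ rate fails for *every* program with an unbounded number of resamples, provided that its measures are finite and its posterior over traces is not a point mass. The other contributions concern bounded test functions and assume a bounded-growth condition, which holds whenever all weights are at most one. (ii) For the programs in (i), we give upper and lower bounds on the probability of a fixed error that match up to constants. It follows that, for independent runs, the strong law of large numbers holds exactly when the program satisfies a weighted form of positive almost-sure termination. (iii) If the number of resamples is unbounded and the weight of unfinished executions tends to zero, a central limit theorem holds at the random scale $\sqrt{T/J}$, where $T$ is the number of rounds in the run. The limit variance is simply the posterior variance. (iv) Under weighted positive almost-sure termination, another estimator computed from the same run has the $J^{-1/2}$ rate.

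**Keywords:** Probabilistic Programming · Sequential Monte Carlo · Lower Bounds · Central Limit Theorem · Almost-Sure Termination

## 1 Introduction

In an expressive probabilistic programming language (PPL), two executions of one program can pass different numbers of resampling points. This sets SMC for PPLs apart from classical SMC [8,9], where the number of steps is fixed in advance. An implementation must decide what to do with executions that finish early. One answer is to keep them in the population, and to go on resampling until the last execution has finished.

Lundén, Borgström, and Broman [15] formalize this algorithm for a lambda calculus with an explicit `resample` construct. They associate a sequence of measures with each program, apply the classical law of large numbers to each measure, and give conditions under which the sequence converges to the target. Their conclusion is that correctness does not depend on where the resamples are placed, and that executions need not pass the same number of them. They leave the central limit theorem as future work [15, Section 5.3]. More recently, Boreale and Collodi [4] proved consistency for programs with unbounded loops and weights at most one, also by truncating executions at a finite horizon.

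Both analyses fix the horizon before the number of particles $J$ grows. The algorithm itself stops after a random number of rounds $T$, and $T$ grows with $J$. In this paper, we determine how much of the classical limit theory survives this difference.

We now give an overview of the paper. Section 2 presents three examples, two of them taken from [15]. Section 3 defines the algorithm and the sequence that governs our results: $\ell_n$, the total weight of the executions that are unfinished after $n$ rounds. For a program without weights, $\ell_n$ is the probability of needing more than $n$ rounds. Throughout, we assume that each round ends, that the measures of the program are finite, and that the evidence is positive. Section 4 contains the first contribution.

**(i)** If $\ell_n>0$ for all $n$ and the posterior over traces is not a point mass, then the error for some indicator function is not of order $J^{-1/2}$ (Theorem 1). Thus no condition on moments or tails can extend the classical central limit theorem to these programs.

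The remaining contributions concern bounded test functions, and assume that the weights have *bounded growth* (Condition 1). This covers all programs with weights in $[0,1]$, which is the setting of [4,5]. It also covers the phylogenetic example of [15] with a resample after every weight. In Section 5, we prove the following.

**(ii)** Let $\Psi(x)=\sup_n \ell_ne^{-x/(n+1)}$. The probability of an error larger than a fixed $\varepsilon$ is at most $C\Psi(cJ)$. For the programs in (i), suitable indicator functions, small $\varepsilon$, and large $J$, it is at least $c\Psi(CJ)$ (Theorem 2).

For posteriors that are not point masses, (i) and (ii) match three limit theorems with three notions of termination (Corollary 1). The weak law holds iff $\ell_n\to0$. The strong law, for independent runs, holds iff $\sum_n\ell_n<\infty$. The $J^{-1/2}$ rate holds iff $\ell_n$ is eventually zero.

In Section 6, we find the limit law that replaces the classical one.

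**(iii)** If $0<\ell_n\to0$, the error multiplied by $\sqrt{J/T}$ converges to a normal distribution whose variance is the posterior variance of the test function (Theorem 3). Asymptotically, a run is therefore worth $J/T$ independent posterior samples, and the placement of resamples matters only through $T$. We also determine the order of $T$.

Section 7 considers two changes to the algorithm.

**(iv)** If $\sum_n\ell_n<\infty$, recording each execution when it finishes gives a central limit theorem at the usual rate (Theorem 4). Switching to residual resampling, in contrast, can make the output inconsistent (Proposition 1).

Lemmas marked with † are proved in the appendix.

## 2 Motivating Examples

The first example is the geometric program of [15, Section 6.2]. It flips a coin with bias $0.6$ until the first tails, and resamples before each flip. It has no weights, and its running time has exponential tails.

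The second is the birth-death model of [15, Fig. 1]. It traverses the six branches of a phylogenetic tree, weights each branch once, and weights again at each of a random number of hidden speciation events. We place a resample after every weight.

The third is the following program $\mathbf t_\alpha$, where $\alpha>0$, $g_\alpha(u)=\lfloor u^{-1/\alpha}\rfloor$, and $g_\alpha(0)=0$.

```
let b = sample_Bern(0.5) in
let k = g_α(sample_U(0,1)) in
let rec wait i = if i ≤ k then (resample; wait (i+1)) else b in
wait 1
```

Table 1 shows what our results give for these programs. The entries are derived in Section 6.3. For comparison, a fixed number of rounds with bounded weights gives errors of order $J^{-1/2}$, and failure probabilities that are exponentially small in $J$ [9].

| Program | Order of $T$ | Order of the error | Probability of a small fixed error |
|---|---|---|---|
| Geometric | $\log J$ | $\sqrt{\log J/J}$ | $\exp(-\Theta(\sqrt J))$ |
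| Birth-death | $\log J/\log\log J$ | $\sqrt{\log J/(J\log\log J)}$ | $\exp(-\Theta(\sqrt{J\log J}))$ |
| $\mathbf t_\alpha$ | $J^{1/(1+\alpha)}$ | $J^{-\alpha/(2+2\alpha)}$ | $\Theta(J^{-\alpha})$ |

**Table 1.** Posterior estimates from the bootstrap particle filter with $J$ particles.

The cause is the same in all three cases. Most executions finish within a few rounds. While the algorithm waits for the others, it resamples the finished ones again and again, and each round adds variance of order $1/J$.

## 3 Programs and the Bootstrap Particle Filter

In this section, we describe programs as Markov chains (Section 3.1) and define the algorithm (Section 3.2). The proofs use nothing about the calculus of [15] beyond this description.

### 3.1 Programs

An execution draws random numbers, whose sequence is its *trace*, and multiplies its weight by the arguments of `weight`. A *round* runs an execution until it reaches the next `resample` or a value.

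A *state* $x$ records the current term, the trace so far, the number of rounds executed (its *count*), and the weight $G(x)\ge0$ collected in the last round. The start state $x_*$ has count $0$ and weight $1$, and is *live*. A later state is *finished* if its term is a value, and live otherwise. We write $\Lambda$ for the set of live states, and consider only states reachable from $x_*$.

Let $K$ be the kernel that executes one round. On a finished state, $K$ resets the weight to $1$ and changes nothing else. Let $X_0=x_*,X_1,\ldots$ be the resulting chain, and let $\tau$ be the first time at which it is finished. Thus $\tau-1$ is the number of resamples evaluated. Define

$$W_n=\prod_{i=1}^nG(X_i),\qquad Qf(x)=\int G(y)f(y)\,K(x,dy),\qquad \gamma_n(f)=\mathbb E[W_nf(X_n)]=Q^nf(x_*).$$

The measure $\gamma_{n+1}$ corresponds to $\langle\!\langle\mathbf t\rangle\!\rangle_n$ in [15].

A *test function* $\varphi$ is a bounded measurable function of complete traces, for instance a bounded function of the result value. We regard it as a function on states that vanishes on $\Lambda$. A complete trace determines the execution, so $\tau$ is also a function of it. The *evidence* $Z$ and the *posterior* $\pi$ are

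$$Z=\mathbb E[W_\tau;\tau<\infty],\qquad \pi(\varphi)=Z^{-1}\,\mathbb E[W_\tau\varphi(X_\tau);\tau<\infty].$$

We make the following standing assumptions, which [15] also needs for its algorithm: each round ends almost surely, $\gamma_n(1)<\infty$ for all $n$, and $0<Z<\infty$.

**Definition 1.** The *live mass* is $\ell_n=\gamma_n(\mathbf 1_\Lambda)=\mathbb E[W_n;\tau>n]$. The program has *unboundedly many resamples* if $\ell_n>0$ for all $n$.

Note that $\ell_0=1$. Without weights, $\ell_n\to0$ is almost-sure termination, and $\sum_n\ell_n=\mathbb E[\tau]$. The condition $\sum_n\ell_n<\infty$ is therefore a weighted form of positive almost-sure termination [6], with time measured in rounds.

### 3.2 The Algorithm

Algorithm 1 is Algorithm 2 of [15] in our notation.

> **Algorithm 1.** The bootstrap particle filter with $J$ particles.
>
> 1. **Initialization:** Set $n=0$ and $X_0^j=x_*$ for $1\le j\le J$.
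> 2. **Selection and mutation:** Increment $n$. Draw $X_n^1,\ldots,X_n^J$ independently from $\sum_iw_iK(X_{n-1}^i,\cdot)$, where the $w_i\propto G(X_{n-1}^i)$ sum to one.
> 3. **Termination:** If some $X_n^j$ is live, go to step 2. Otherwise, set $T=n$ and output the particles with their weights $G(X_T^j)$.

Let $\hat\gamma_0=\delta_{x_*}$ and

$$\hat\gamma_n(f)=\frac{\hat Z_{n-1}}{J}\sum_{j=1}^JG(X_n^j)f(X_n^j),\qquad \hat Z_n=\hat\gamma_n(1).$$

If all weights in a round are zero, we take $w_i=1/J$; from then on, $\hat Z_n=0$. The run *succeeds* if $T<\infty$ and $\hat Z_T>0$, and its estimate of $\pi(\varphi)$ is then

$$\hat\pi(\varphi)=\hat\gamma_T(\varphi)/\hat Z_T.$$

Otherwise, we set $\hat\pi(\varphi)=\infty$. For the analysis, we let step 2 continue after time $T$. We write $\mathcal F_n$ for the history up to round $n$.

The basic identity of SMC [9] is $\mathbb E[\hat\gamma_n(f)\mid\mathcal F_{n-1}]=\hat\gamma_{n-1}(Qf)$. It gives $\mathbb E\hat\gamma_n(f)=\gamma_n(f)$, and it shows that

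$$M_n(f)=\sum_{i=1}^n\Delta_i(f),\qquad\text{where}\quad\Delta_i(f)=\hat\gamma_i(f)-\hat\gamma_{i-1}(Qf),$$

is a martingale. We need the classical weak law for a fixed horizon.

**Lemma 1.†** *For fixed $n$ and $\gamma_n$-integrable $f$, we have $\hat\gamma_n(f)\to\gamma_n(f)$ in probability as $J\to\infty$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the program and on fixed data, such as test functions and tolerances, but never on $J$ or on round numbers.

## 4 A Lower Bound for Unboundedly Many Resamples

In this section, we isolate a neutral population inside the particle system (Section 4.1), and use it to rule out the classical rate (Section 4.2).

### 4.1 The Finished Particles

A *Wright–Fisher process* [12] with sizes $N_0,\ldots,N_r\ge1$ starts from $N_0$ labeled individuals. Generation $i$ consists of $N_i$ independent uniform picks from generation $i-1$.

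Fix $m\ge1$ and a measurable set $A\subset\{\tau\le m\}$ of complete traces. An *$A$-particle* is a finished particle whose trace is in $A$. Let $N_n$ be the number of $A$-particles at time $n$. To *mask* the system is to replace each $A$-particle by a symbol $\star$. Let $\mathcal G$ be the $\sigma$-algebra generated by $\mathcal F_{m+1}$ and the masked system at all later times.

**Lemma 2.** *The variables $T$, $\hat Z_n$, and $N_n$ are $\mathcal G$-measurable. For $n\ge m+1$, $N_n=0$ implies $N_{n+1}=0$. Conditionally on $\mathcal G$, and as long as $N_n>0$, the $A$-particles at times $m+1,m+2,\ldots$ form a Wright–Fisher process with sizes $N_{m+1},N_{m+2},\ldots$.*

*Proof.* Let $n\ge m+1$. An $A$-particle at time $n$ finished in an earlier round. It therefore has weight $1$, and its children are copies of it. No other particle has a child in $A$, because the child of a live particle has count $n+1>m$.

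Given $\mathcal F_n$, the law of a new particle is thus a mixture of the uniform distribution on the current $A$-particles and a distribution that avoids $A$. The second component and the mixture weights depend only on the masked system at time $n$. Hence we can generate the run in two stages. First, generate the masked system for all times. Then fill in each $\star$ by an independent uniform pick among the $A$-particles of the preceding round. The first stage determines all weights and which particles are live. ∎

The point of Lemma 2 is that conditioning on $\mathcal G$ fixes $T$ without biasing the drift among the $A$-particles. We use three estimates for this drift.

**Lemma 3.†** *Consider a Wright–Fisher process with sizes $N_0,\ldots,N_r$, where $r\ge1$. Let $\xi_i$ and $V_i$ be the empirical mean and variance of the labels in generation $i$, and let $s=\sum_{i=1}^r1/N_i$.*

1. *If the labels lie in $[-1,1]$, then for all real $\omega$,*
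$$\Big|\mathbb E\,e^{\mathrm i\omega(\xi_r-\xi_0)/\sqrt s}-e^{-\omega^2V_0/2}\Big|\le(2\omega^2+|\omega|^3)\sqrt s.$$
2. *For each $\delta>0$ there is $c_\delta>0$ with the following property. If the labels lie in $\{0,1\}$ and $\xi_0\in[\delta,1-\delta]$, then for all real $x$,*
$$\mathbb P\big(|\xi_r-x|\ge c_\delta\sqrt{s\wedge1}\big)\ge c_\delta.$$
3. *If the labels lie in $\{0,1\}$, all $N_i\le J$, $0<\delta\le1/4$, and $r\ge4/\delta$, then*
$$\mathbb P\big(\xi_r\notin[\delta,1-\delta]\big)\ge\tfrac18e^{-16J/(\delta r)}.$$

### 4.2 The Lower Bound

**Definition 2.** A *test pair* consists of two disjoint measurable sets $A_0,A_1\subset\{\tau\le m\}$, for some $m$, both of positive posterior probability. Its error is

$$\mathrm{err}=\max_{i\in\{0,1\}}|\hat\pi(A_i)-\pi(A_i)|.$$

A test pair exists whenever $\pi$ is not a point mass. To see this, take a set of probability strictly between $0$ and $1$, and intersect it and its complement with $\{\tau\le m\}$ for a large $m$.

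Given a test pair, let $A=A_0\cup A_1$, $p=\pi(A_1)/\pi(A)$, and $\delta=\min(p,1-p)/2$. Let $\xi_n$ be the fraction of the $A$-particles at time $n$ that lie in $A_1$. On a successful run with $T\ge m+1$,

$$\mathrm{err}\ge\pi(A)/2\quad\text{if }N_T=0,\qquad\mathrm{err}\ge\pi(A)\,|\xi_T-p|\quad\text{if }N_T>0.\tag{1}$$

The first bound is immediate. For the second, $\xi_T=\hat\pi(A_1)/\hat\pi(A)$ gives

$$\pi(A)(\xi_T-p)=(1-\xi_T)\big(\hat\pi(A_1)-\pi(A_1)\big)-\xi_T\big(\hat\pi(A_0)-\pi(A_0)\big).$$

**Theorem 1.** *Assume that $\ell_n>0$ for all $n$. Then $T\to\infty$ in probability, and for each test pair there is $c>0$ such that*

$$\liminf_{J\to\infty}\ \mathbb P\Big(\mathrm{err}\ge c\sqrt{(T/J)\wedge1}\Big)\ge c.$$

*In particular, $\liminf_J\mathbb P(\sqrt J\,\mathrm{err}>R)\ge c$ for every $R$, so $\sqrt J\,\mathrm{err}$ is not tight.*

*Proof.* By Lemma 1, $\hat\gamma_n(\mathbf 1_\Lambda)\to\ell_n>0$ for each $n$, so $\mathbb P(T>n)\to1$. The same lemma gives $\xi_{m+1}\to p$. Hence the $\mathcal G$-measurable event

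$$\{T\ge2m+2,\ N_{m+1}>0,\ \xi_{m+1}\in[\delta,1-\delta]\}$$

has probability tending to one. On this event, condition on $\mathcal G$. If the run fails or $N_T=0$, then $\mathrm{err}\ge\pi(A)/2$. Otherwise, Lemma 2 gives a Wright–Fisher process with $s\ge(T-m-1)/J\ge T/(2J)$. Lemma 3(2) with $x=p$ and (1) complete the proof. ∎

## 5 The Probability of a Fixed Error

In this section, we introduce the bounded-growth condition (Section 5.1), bound the survival of live particles (Section 5.2), and derive matching bounds on the failure probability (Section 5.3).

### 5.1 Bounded Growth

**Condition 1.** There are a constant $B\ge1$ and a measurable function $v$ from states to $[1,B]$ such that $G\le B$ and $Qv\le v$.

If all weights are at most one, we can take $v=1$. More generally, the function $v(x)=\mathbb E[\sup_{n\ge0}W_n\mid X_0=x]$ always satisfies $v\ge1$ and $Qv\le v$. It is therefore enough that this function and $G$ are bounded. *We assume Condition 1 from here to the end of Section 7.1.*

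Let $u=v\mathbf 1_\Lambda$. Finished states stay finished, so $Qu\le u$. It follows that

$$Q^k1\le B,\qquad Q^k\mathbf 1_\Lambda\le u\le B\mathbf 1_\Lambda,\qquad\ell_{n+k}\le B\ell_n.\tag{2}$$

In particular, $\ell_n\le B$ and $Z\le B$. Also, $U_n=\hat\gamma_n(u)$ is a nonnegative supermartingale with $\mathbb EU_n\le B\ell_n$.

For a test function $\varphi$, let $h_\varphi=\lim_kQ^k\varphi$. This is the expected value of $\varphi$ at termination, multiplied by the weight still to be collected. We have $|h_\varphi|\le B\|\varphi\|_\infty$, $Qh_\varphi=h_\varphi$, and $h_\varphi(x_*)=Z\pi(\varphi)$. On finished states, $h_\varphi=\varphi$. Therefore

$$\hat\gamma_n(h_\varphi)=Z\pi(\varphi)+M_n(h_\varphi).\tag{3}$$

The left-hand side equals $\hat\gamma_n(\varphi)$ in two cases: when $n=T$, and when $\varphi$ vanishes outside $\{\tau\le n\}$.

### 5.2 Survival of Live Particles

A second-moment computation bounds the survival probability from below.

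**Lemma 4.†** *There is $C$, depending only on $B$, such that for $1\le n\le J$ and bounded $f$,*

$$\mathbb E\,\Delta_n(f)^2\le\frac CJ\,\gamma_n(f^2),\qquad\mathbb P(T>n)\ge\frac{J\ell_n}{J\ell_n+Cn}.$$

For the upper bound, we stop the run if it strays from its expected behavior. Fix $m_0$ with $\pi(\tau\le m_0)\ge1/2$, and let $h^*=h_{\mathbf 1\{\tau\le m_0\}}$. Let $H$ be a finite set of bounded measurable functions that contains $v$ and $h^*$, and let $0<\eta\le Z/4$. Define

$$\sigma=\inf\{n:|M_n(f)|>\eta\text{ for some }f\in H\}.$$

Since $Qv\le v$, we have $\hat\gamma_n(v)\le B+M_n(v)$. Together with (3) for $h^*$, this gives

$$\max(\hat Z_n,U_n)\le2B\quad(n<\sigma),\qquad\hat\gamma_n(\mathbf 1_{\Lambda^c})\ge Z/4\quad(m_0\le n<\sigma).\tag{4}$$

We need the upper bound to be stable under small changes of measure. A *$\theta$-perturbation* is a law $\mathbb P'$ for the particle system under which the particles of each round are conditionally independent and identically distributed, with a density in $[e^{-\theta},e^\theta]$ with respect to the law in step 2 of Algorithm 1. The quantities $\hat\gamma_n$, $M_n$, $T$, and $\sigma$ remain the same functions of the particles.

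**Lemma 5.†** *There is $C$, depending only on $B$ and $Z$, with the following property. If $n\ge m_0$, $k\ge1$, and $\mathbb P'$ is a $\theta$-perturbation with $\theta(n+k)\le1$, then*

$$\mathbb P'(T\wedge\sigma>n+k)\le CJ\ell_n/k.$$

Informally, about $J\ell_n$ particles are live at time $n$. Resampling removes the live descendants of each within $k$ further rounds, except with probability of order $1/k$. This happens however long the executions themselves would take.

**Definition 3.** $\displaystyle\Psi(x)=\sup_{n\ge0}\ \ell_n\,e^{-x/(n+1)}$ for $x\ge0$.

The factor $\ell_n$ is the cost of keeping the run going for $n$ rounds. The exponential factor is the cost of drifting a fixed distance in that time. An exponential change of measure, combined with Lemma 5, shows that the two costs multiply.

**Lemma 6.†** *For all $J$, we have $\mathbb P(\sigma\le T)\le C\Psi(cJ)$.*

The event in Lemma 6 includes the event $T=\infty$.

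### 5.3 Matching Bounds

**Theorem 2.** *Assume Condition 1.*

1. *For each test function $\varphi$ and $\varepsilon>0$, there are $c,C>0$ such that the following holds for all $J$. With probability at least $1-C\Psi(cJ)$, the run succeeds, $|\hat Z_T-Z|\le\varepsilon$, and $|\hat\pi(\varphi)-\pi(\varphi)|\le\varepsilon$.*
2. *If $\ell_n>0$ for all $n$, then for each test pair there are $\varepsilon,c,C>0$ such that $\mathbb P(\mathrm{err}>\varepsilon)\ge c\Psi(CJ)$ for all sufficiently large $J$.*

*Proof.* For part 1, we may assume $\pi(\varphi)=0$. Take $H=\{v,h^*,h_1,h_\varphi\}$ and $\eta=\min(Z/4,\varepsilon,\varepsilon Z/2)$. On $\{T<\sigma\}$, equation (3) gives $|\hat Z_T-Z|\le\eta$ and $|\hat\gamma_T(\varphi)|\le\eta$. Hence $|\hat\pi(\varphi)|\le2\eta/Z\le\varepsilon$, and Lemma 6 applies.

For part 2, use the notation of Section 4.2. Let $\varepsilon=\delta\pi(A)$ and $n_0=2m+\lceil4/\delta\rceil$, and suppose that $n_0\le n\le J$. On $\{T>n\}$, condition on $\mathcal G$. If the run fails or $N_T=0$, then $\mathrm{err}>\varepsilon$. Otherwise, the Wright–Fisher process of Lemma 2 runs for

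$$r=T-m-1\ge\max(n/2,\,4/\delta)$$

generations. By (1), $\xi_T\notin[\delta,1-\delta]$ implies $\mathrm{err}>\varepsilon$. Lemma 4 gives $\mathbb P(T>n)\ge c\ell_n$, so Lemma 3(3) yields

$$\mathbb P(\mathrm{err}>\varepsilon)\ge c\,\ell_n\,e^{-CJ/(n+1)}\qquad(n_0\le n\le J).$$

It remains to cover the other terms in the supremum $\Psi(CJ)$. By (2), a term with $n>J$ is at most $Be^C$ times the term with index $J$. A term with $n<n_0$ is at most $B/\ell_{n_0}$ times the term with index $n_0$. ∎

**Corollary 1.** *Assume Condition 1, and that $\pi$ is not a point mass.*

1. *$\hat\pi(\varphi)\to\pi(\varphi)$ in probability for every test function iff $\ell_n\to0$.*
2. *If the runs for different $J$ are independent, then $\hat\pi(\varphi)\to\pi(\varphi)$ almost surely for every test function iff $\sum_n\ell_n<\infty$. The "if" direction does not need independence.*
3. *$\sqrt J(\hat\pi(\varphi)-\pi(\varphi))$ is tight for every test function iff $\ell_n=0$ for some $n$.*

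*Proof.* By (2), if one $\ell_n$ is zero, then so are all later ones. Hence the lower bounds apply whenever one of the three conditions fails.

Part 1 follows from Theorem 2, because $\Psi(x)$ decreases to $\limsup_n\ell_n$ as $x\to\infty$.

For part 2, by Theorem 2 and the two Borel–Cantelli lemmas, it is enough to show that $\sum_J\Psi(aJ)$ and $\sum_n\ell_n$ converge together for each $a>0$. In one direction, $\Psi(aJ)\ge e^{-a}\ell_J$. In the other, two applications of (2) give

$$\sum_{J\ge1}\Psi(aJ)\le B\sum_{i\ge0}\ell_{2^i-1}\sum_{J\ge1}e^{-aJ/2^{i+1}}\le\frac{2B}{a}\sum_{i\ge0}2^i\ell_{2^i-1}\le\frac{4B^2}{a}\sum_{n\ge0}\ell_n.$$

For part 3, the "only if" direction is Theorem 1. Conversely, suppose that $\ell_n=0$. Then $\hat\gamma_n(\mathbf 1_\Lambda)=0$ almost surely, and $\hat Z_n\to\gamma_n(1)=Z$. Hence $\mathbb P(T\le n+1)\to1$. By Lemma 4, $\max_{i\le n+1}|M_i(f)|=O_{\mathbb P}(J^{-1/2})$ for bounded $f$. Now apply (3) to $1$ and to $\varphi-\pi(\varphi)$. ∎

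We conclude this section by comparing Corollary 1 with [15]. Correctness is defined there as almost-sure convergence. The termination step of Algorithm 2 in [15] asserts this property for the output, under the hypothesis of either Theorem 1 or Theorem 2 of that paper.

The program $\mathbf t_1$ of Section 2 satisfies both hypotheses, since all of its trace densities equal the indicator of $[0,1]^2$. However, it has $\ell_n=1/n$ for $n\ge1$. For independent runs, the assertion therefore fails, even for an indicator function. Theorem 3 of [15] lets $J$ grow before the horizon does, and is not affected.

## 6 A Central Limit Theorem

In this section, we assume that $\ell_n>0$ for all $n$ and $\ell_n\to0$. We determine the order of $T$ (Section 6.1), prove the limit theorem (Section 6.2), and return to the examples (Section 6.3).

### 6.1 The Number of Rounds

Lemmas 4, 5, and 6 give, for $m_0\le n\le J$ and $k\ge1$,

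$$\mathbb P(T\le n)\le\frac{Cn}{J\ell_n},\qquad\mathbb P(T>n+k)\le\frac{CJ\ell_n}{k}+C\Psi(cJ).\tag{5}$$

The last term tends to zero.

**Lemma 7.** *Let $n_J=\min\{n\ge1:J\ell_n\le n\}$. Then $n_J\to\infty$, $n_J/J\to0$, and*

$$\lim_{R\to\infty}\limsup_{J\to\infty}\mathbb P\big(T\notin[n_J/R,\,Rn_J]\big)=0.$$

*Proof.* The first claim holds because each $\ell_n$ is positive, and the second because $\ell_n\to0$. Let $R\ge2$ be an integer. The second bound in (5), with $n=n_J$, gives $\mathbb P(T>Rn_J)\le C/(R-1)+o(1)$.

For $n<n_J$, (2) gives $J\ell_n\ge J\ell_{n_J-1}/B>(n_J-1)/B$. The first bound in (5) then gives $\mathbb P(T\le n_J/R)\le C/R$ for large $J$. ∎

### 6.2 The Limit Law

**Theorem 3.** *Assume Condition 1, $\ell_n>0$ for all $n$, and $\ell_n\to0$. Then the run succeeds with probability tending to one, and for every test function $\varphi$,*

$$\sqrt{\frac JT}\,\big(\hat\pi(\varphi)-\pi(\varphi)\big)\ \Longrightarrow\ \mathcal N\big(0,\operatorname{Var}_\pi(\varphi)\big).$$

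*Proof.* By Theorem 2(1), the run succeeds with probability tending to one, and $\hat Z_T\to Z$. We may assume that $|\varphi|\le1$ and $\pi(\varphi)=0$. For $m\ge m_0$, let

$$A=\{\tau\le m\},\qquad\mu=\pi(\varphi\mid A),\qquad\varphi_m=(\varphi-\mu)\mathbf 1_A,\qquad\rho_m=\varphi-\varphi_m.$$

Then $\pi(\varphi_m)=\pi(\rho_m)=0$ and $|\rho_m|\le1$. As $m\to\infty$, we have $\pi(\rho_m^2)\to0$ and $\pi(\varphi_m^2)\to\operatorname{Var}_\pi(\varphi)$.

*Step 1: the remainder is small.* By (3), $\hat\pi(\rho_m)=M_T(h_{\rho_m})/\hat Z_T$. Splitting into finished and live states gives

$$\gamma_n(h_{\rho_m}^2)\le Z\pi(\rho_m^2)+B^2\ell_n.$$

Fix an integer $R$. For large $J$, we have $Rn_J\le J$. Lemma 4, Doob's inequality, and $\ell_n\to0$ then give

$$\mathbb E\max_{n\le Rn_J}M_n(h_{\rho_m})^2\le\frac{CRn_J}{J}\big(\pi(\rho_m^2)+o(1)\big),$$

where $C$ does not depend on $m$ or $R$. Hence, for $\varepsilon>0$,

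$$\limsup_J\mathbb P\Big(\sqrt{J/T}\,|\hat\pi(\rho_m)|>\varepsilon\Big)\le\limsup_J\mathbb P\big(T\notin[n_J/R,Rn_J]\big)+\frac{CR^2\pi(\rho_m^2)}{\varepsilon^2}.$$

Let $m\to\infty$, and then $R\to\infty$. By Lemma 7, the left-hand side tends to zero as $m\to\infty$.

*Step 2: the population sizes.* Fix $m$, and let $s=\sum_{n=m+2}^T1/N_n$. We claim that

$$Js/T\to1/\pi(A)\quad\text{in probability}.\tag{6}$$

Take $H=\{v,h^*,h_1,h_{\mathbf 1_A}\}$ and a small $\eta$. By Lemma 6, $\mathbb P(T<\sigma)\to1$. On this event, for $m+1\le n\le T$,

$$\frac JN_{\!n}=\frac{\hat Z_{n-1}}{\hat\gamma_n(\mathbf 1_A)},\qquad|\hat\gamma_n(\mathbf 1_A)-Z\pi(A)|\le\eta,\qquad|\hat Z_{n-1}-Z|\le\eta+BU_{n-1},$$

where the left-hand side of the equality is $J/N_n$. The equality holds because $A$-particles have weight $1$. The inequalities follow from (3) and $|1-h_1|\le B\mathbf 1_\Lambda$. By (4), we also have $J/N_n\le8B/Z$ for all these $n$.

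The maximal inequality for the supermartingale $U_n$ gives $\mathbb P(\sup_{n\ge n_1}U_n>\eta)\le B\ell_{n_1}/\eta$. Choose $n_1\ge m$ so that this is at most $\eta$. Then, with probability at least $1-\eta-o(1)$, every $J/N_n$ with $n_1<n\le T$ is within $C\eta$ of $1/\pi(A)$, where $C$ does not depend on $\eta$. Since $T\to\infty$ and $\eta$ is arbitrary, (6) follows. By Lemma 7, it also follows that $s\to0$ in probability.

*Step 3: the main term.* Label each $A$-particle with its value of $\varphi$, and let $\xi_n$ be the mean label at time $n$. By Lemma 1, the empirical variance of the labels at time $m+1$ converges to $\operatorname{Var}_\pi(\varphi\mid A)$.

Condition on $\mathcal G$, and apply Lemmas 2 and 3(1). Since $s\to0$, bounded convergence of the conditional characteristic functions gives

$$(\xi_T-\xi_{m+1})/\sqrt s\ \Longrightarrow\ \mathcal N\big(0,\operatorname{Var}_\pi(\varphi\mid A)\big).$$

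By (3) and Lemma 4,

$$\xi_{m+1}-\mu=M_{m+1}(h_{\varphi_m})/\hat\gamma_{m+1}(\mathbf 1_A)=O_{\mathbb P}(J^{-1/2}).$$

This is negligible at the scale $\sqrt{T/J}$, because $T\to\infty$. Furthermore, $\hat\pi(\varphi_m)=\hat\pi(A)(\xi_T-\mu)$, and $\hat\pi(A)\to\pi(A)$ by Theorem 2(1). With (6), we obtain

$$\sqrt{J/T}\;\hat\pi(\varphi_m)\ \Longrightarrow\ \mathcal N\big(0,\pi(A)\operatorname{Var}_\pi(\varphi\mid A)\big)=\mathcal N\big(0,\pi(\varphi_m^2)\big).$$

These limits converge to $\mathcal N(0,\operatorname{Var}_\pi(\varphi))$ as $m\to\infty$, and Step 1 controls the difference between $\hat\pi(\varphi)$ and $\hat\pi(\varphi_m)$. The standard approximation theorem for weak convergence [3, Theorem 3.2] completes the proof. ∎

Both $T$ and the empirical variance of $\varphi$ are available at the end of a run. When $\operatorname{Var}_\pi(\varphi)>0$, Theorem 3 therefore gives asymptotic confidence intervals from a single run. If $T$ grows only logarithmically, however, the lower-order terms can still dominate at practical values of $J$.

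### 6.3 The Examples

*The geometric program.* Here, $\ell_n=0.6^{n-1}$ for $n\ge1$. Apply (5) with $k=1$ and $n$ near $(1\pm\varepsilon)\log J/\log(5/3)$. This shows that $T/\log J\to1/\log(5/3)$ in probability. Thus

$$\sqrt{\frac J{\log J}}\,\big(\hat\pi(\varphi)-\pi(\varphi)\big)\ \Longrightarrow\ \mathcal N\Big(0,\frac{\operatorname{Var}_\pi(\varphi)}{\log(5/3)}\Big).$$

Optimizing over $n$ gives $\Psi(x)=\exp(-\Theta(\sqrt x))$.

*The birth-death model.* The tree has total length $30$, and hidden speciations occur at rate $0.2$. Each of them has weight $2$ or $0$, and all other weights are at most one. From any state, the number of remaining speciations is stochastically dominated by a Poisson variable $P$ with mean $6$. Hence Condition 1 holds with $B=\mathbb E\,2^P=e^6$, and

$$\ell_n\le\mathbb E[2^P;P>n-7].$$

For a lower bound, consider the first branch, which has length $6$ and weight $e^{-0.6}$. Each side lineage on it dies out with probability at least some $q>0$, in which case the speciation has weight $2$. Requiring exactly $n$ speciations on this branch, all of this kind, gives

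$$\ell_n\ge e^{-0.6}\,e^{-1.2}(1.2q)^n/n!.$$

Thus $\log(1/\ell_n)\sim n\log n$. By (5), $T\log\log J/\log J\to1$ in probability. Also, $\Psi(x)=\exp(-\Theta(\sqrt{x\log x}))$.

Compare this with the placement that resamples only once per branch, for which $T=7$. The weight of a round is now unbounded, but its conditional second moment is at most $\mathbb E\,4^P=e^{18}$. Hence $\mathbb E\hat Z_n^2\le e^{18n}$ and $\mathbb E\Delta_n(f)^2\le e^{18n}\|f\|_\infty^2/J$. The functions $h_\varphi$ are still bounded, so (3) gives errors of order $J^{-1/2}$. The two placements therefore differ in their rate of convergence, and not only by a constant factor.

*The program $\mathbf t_\alpha$.* Here, $\ell_n=n^{-\alpha}$ for $n\ge1$. Hence $n_J=\lceil J^{1/(1+\alpha)}\rceil$ and $\Psi(x)=\Theta(x^{-\alpha})$.

Other choices of $g$ give any nonincreasing sequence $\ell_n\to0$ in $(0,1]$. For large $J$, we have $n_J/J\ge\ell_{n_J}\ge\ell_J$. Convergence can thus be arbitrarily slow, even for programs that always terminate and never use `weight`.

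## 7 Other SMC Algorithms

In this section, we consider a change to the output rule (Section 7.1) and a change to the resampling scheme (Section 7.2).

### 7.1 Recording Executions When They Finish

The loss in Theorem 1 arises after executions have finished. We can avoid it without changing the run, by recording each particle in the round in which it finishes. Define

$$\tilde\gamma(\varphi)=\sum_{n=1}^T\hat\gamma_n\big(\varphi\,\mathbf 1\{\tau=n\}\big),\qquad\tilde\pi(\varphi)=\tilde\gamma(\varphi)/\tilde\gamma(1).$$

Collecting executions as they complete is not a new idea; the particle cascade [18], for instance, does so. What we add is the following guarantee.

**Theorem 4.** *Assume Condition 1 and $\sum_n\ell_n<\infty$. For every test function $\varphi$, the sequence $\sqrt J(\tilde\pi(\varphi)-\pi(\varphi))$ converges to a centered normal distribution with finite variance.*

*Proof.* Let $f_n$ equal $h_\varphi$ on states with count $n$, and zero elsewhere. The particles with count $n$ at time $n$ are exactly the children of live particles. Hence

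$$\hat\gamma_n(f_n)=\hat\gamma_n(\varphi\mathbf 1\{\tau=n\})+\hat\gamma_n(h_\varphi\mathbf 1_\Lambda),\qquad\hat\gamma_{n-1}(Qf_n)=\hat\gamma_{n-1}(h_\varphi\mathbf 1_\Lambda).$$

On $\{T\le J\}$, summing the differences gives

$$\tilde\gamma(\varphi)-Z\pi(\varphi)=\sum_{n=1}^J\Delta_n(f_n).$$

Lemmas 5 and 6, with $n=k=\lfloor J/2\rfloor$, show that $\mathbb P(T\le J)\to1$.

By (2), $\gamma_n(f_n^2)\le C\ell_{n-1}$. Lemma 4 then bounds the variance of $\sqrt J\sum_{n_1<n\le J}\Delta_n(f_n)$ by $C\sum_{n\ge n_1}\ell_n$. This tends to zero as $n_1\to\infty$, uniformly in $J$.

Now fix $n$. Given $\mathcal F_{n-1}$, the variable $\sqrt J\Delta_n(f_n)$ is a normalized sum of $J$ independent, identically distributed, centered terms bounded by $C\hat Z_{n-1}$. By Lemma 1, their variance satisfies

$$\hat Z_{n-1}\hat\gamma_{n-1}(Q(Gf_n^2))-\hat\gamma_{n-1}(Qf_n)^2\ \to\ \varsigma_n^2:=\gamma_{n-1}(1)\gamma_n(Gf_n^2)-\gamma_n(f_n)^2\le C\ell_{n-1}.$$

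The conditional characteristic function of $\sqrt J\Delta_n(f_n)$ therefore converges in probability to the constant $e^{-\omega^2\varsigma_n^2/2}$. By successive conditioning, the sum of the first $n_1$ of these variables converges to $\mathcal N(0,\sum_{n\le n_1}\varsigma_n^2)$.

Letting $n_1\to\infty$ gives $\sqrt J(\tilde\gamma(\varphi)-Z\pi(\varphi))\Rightarrow\mathcal N(0,\sum_n\varsigma_n^2)$. Apply this to $1$ and to $\varphi-\pi(\varphi)$, and take the ratio. ∎

### 7.2 Residual Resampling

Residual resampling first gives particle $i$ exactly $\lfloor Jw_i\rfloor$ children. It then draws the parents of the remaining children independently, with probabilities proportional to $Jw_i-\lfloor Jw_i\rfloor$. In a single step, its variance never exceeds that of multinomial resampling [10]. One might therefore expect it to improve the output of Algorithm 1.

**Proposition 1.** *There is a program that satisfies Condition 1 and $\ell_n\to0$, together with a test pair, for which residual resampling gives $\mathbb P(\mathrm{err}\ge\pi(A_0))\to1$. With multinomial resampling, $\mathrm{err}\to0$ in probability.*

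*Proof.* In $\mathbf t_{1/3}$, insert `weight(1 + 2^(-i))` before the `resample`. Any product of these weights is at most $e$, so Condition 1 holds and $\ell_n\le e\,n^{-1/3}$. Theorem 2(1) gives the claim for multinomial resampling. Let $A_i=\{k=1,\ b=i\}$. This is a test pair with $m=2$ and $\pi(A_0)=\pi(A_1)$.

In round $n$, live particles have weight $1+2^{-n}$ and finished particles have weight $1$. Under residual resampling, each live particle therefore gets at least one child. Hence $T$ exceeds the largest of the $J$ initial values of $k$, and

$$\mathbb P(T\le J^2)\le(1-J^{-2/3})^J\to0.$$

In every round before $T$, the mean weight exceeds $1$. The $A$-particles then get children only through the independent draws, all with the same probability. The proof of Lemma 2 thus applies up to time $T$.

On $\{T>J^2,N_T>0\}$, the Wright–Fisher process has $s\ge J-3$. By (7) in the appendix, $\mathbb E[\xi_T(1-\xi_T)\mid\mathcal G]\le e^{3-J}$. If $0<\xi_T<1$, then $\xi_T(1-\xi_T)\ge1/(2J)$. With probability tending to one, the output therefore contains no particle from one of $A_0$ and $A_1$. ∎

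## 8 Related Work

The closest work is Lundén et al. [15], which supplies the algorithm, the question, and two of our examples. Boreale and Collodi [4] bound the semantics of programs with weights in $[0,1]$ by expectations over finite traces, and then apply fixed-horizon consistency. Ścibior et al. [19] show, in a denotational setting, that SMC transformations preserve the target measure. Lundén et al. [16] align resampling points by static analysis, and demonstrate the benefit experimentally. We know of no earlier rate, limit law, or lower bound for Algorithm 1 at its random termination time.

Central limit theorems for a fixed horizon are given by Del Moral [9], Chopin [8], and Douc and Moulines [11]. The decomposition into the local errors $\Delta_n$ comes from this literature, and Lemma 4 is in the style of Cérou et al. [7]. Bérard et al. [2] let a deterministic horizon grow in proportion to $J$, and obtain a lognormal limit for the evidence under stability assumptions. Our chains do not forget their past, since every finished trace is absorbing.

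It is well known that multinomial resampling with equal weights is Wright–Fisher drift, and Koskela et al. [14] study the corresponding genealogies in SMC. Two recent papers quantify the harm done by a prescribed number of resampling steps. Maina-Kilaas and Levy [17] do so for steps that carry no information. Zhu et al. [20] give a diffusion example with bias of order $n/J$ after $n$ steps. Gerber [13] shows that, for a fixed number of particles, large filtering errors can recur infinitely often over time. In our setting, the particles themselves determine the horizon. The main work is to control this horizon jointly with the drift, for every program in the class.

The proof of Lemma 5 adapts the classical generating-function argument for the $1/k$ survival probability of a critical branching process [1]. Lemma 6 uses the usual exponential change of measure. Identity (7) is the classical formula for the decay of heterozygosity [12].

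## 9 Conclusions

We have shown that the bootstrap particle filter of [15] loses the classical rate whenever a program with a nondegenerate posterior has unboundedly many resamples. Under bounded growth, the live mass $\ell_n$ decides which laws of large numbers hold, and determines the failure probability up to constants. When $\ell_n$ is positive and tends to zero, the error is asymptotically that of $J/T$ independent posterior samples. When $\ell_n$ is summable, recording executions as they finish restores the classical rate.

Our lower bounds concern posterior estimates. They do not extend to the evidence, which is estimated exactly for programs without weights. We leave open the rates for unbounded test functions, for programs without bounded growth, and for systematic and stratified resampling.

## A Proofs

### A.1 The Fixed-Horizon Weak Law

*Proof of Lemma 1.* We use induction on $n$. The case $n=0$ is trivial. Since $Qf$ is $\gamma_{n-1}$-integrable, it is enough to show that $\Delta_n(f)\to0$ in probability.

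Write $f=f'+f''$, where $f'=f\,\mathbf 1\{G|f|\le R\}$. Then $\mathbb E|\Delta_n(f'')|\le2\gamma_n(|f''|)$, which tends to zero as $R\to\infty$, uniformly in $J$. For fixed $R$, the conditional variance of $\Delta_n(f')$ is at most $R^2\hat Z_{n-1}^2/J$. This tends to zero in probability, because $\mathbb E\hat Z_{n-1}=\gamma_{n-1}(1)<\infty$. ∎

### A.2 Wright–Fisher Processes

*Proof of Lemma 3.* **Part 1.** Let $a_i=1/(sN_i)$, so that $\sum_ia_i=1$. Given generation $i-1$, let $\chi$ be the characteristic function of one centered pick. The pick is bounded by $2$ and has variance $V_{i-1}\le1$. Taylor's theorem gives $|\chi(y)-e^{-y^2V_{i-1}/2}|\le|y|^3$ for all real $y$.

Take $y=\omega/(N_i\sqrt s)$, raise both terms to the power $N_i$, and use $1/N_i\le s$. This gives

$$\Big|\mathbb E\big[e^{\mathrm i\omega(\xi_i-\xi_{i-1})/\sqrt s}\mid\text{past}\big]-e^{-\omega^2a_iV_0/2}\Big|\le a_i\Big(|\omega|^3\sqrt s+\tfrac12\omega^2|V_{i-1}-V_0|\Big).$$

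The mean label and the mean squared label are martingales with variance at most $s$. Hence $\mathbb E|V_{i-1}-V_0|\le3\sqrt s$. Consecutive terms of the sequence

$$\mathbb E\big[e^{\mathrm i\omega(\xi_i-\xi_0)/\sqrt s}\big]\exp\Big(-\tfrac12\omega^2V_0\sum_{k>i}a_k\Big),\qquad0\le i\le r,$$

therefore differ by at most $a_i(|\omega|^3+2\omega^2)\sqrt s$. Summing over $i$ proves the claim.

**Part 2.** Given the past, $N_i\xi_i$ is binomial with parameters $N_i$ and $\xi_{i-1}$. Hence

$$\mathbb E[\xi_r(1-\xi_r)]=\xi_0(1-\xi_0)\prod_{i=1}^r(1-1/N_i)\le\xi_0(1-\xi_0)e^{-s}.\tag{7}$$

Since $\mathbb E\xi_r=\xi_0$, it follows that

$$\operatorname{Var}\xi_r\ge\delta(1-\delta)(1-e^{-s})\ge\tfrac12\delta(1-\delta)(s\wedge1).$$

Hoeffding's lemma, applied to each generation, gives $\mathbb Ee^{\lambda(\xi_r-\xi_0)}\le e^{\lambda^2s/8}$ for all real $\lambda$. Together with $|\xi_r-\xi_0|\le1$, this gives $\mathbb E(\xi_r-\xi_0)^4\le C(s\wedge1)^2$.

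Let $Y=(\xi_r-x)^2$. Then $\mathbb EY=\operatorname{Var}\xi_r+(\xi_0-x)^2$, and

$$\mathbb EY^2\le8\,\mathbb E(\xi_r-\xi_0)^4+8(\xi_0-x)^4\le C_\delta(\mathbb EY)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge1/(4C_\delta)$, which proves the claim.

**Part 3.** Let $\nu$ be the first $i\ge0$ with $\xi_i\notin[\delta/2,1-\delta/2]$, or $\infty$ if there is none. Apply Markov's inequality to the martingale $\xi_i$ or $1-\xi_i$ from time $\nu$. This gives

$$\mathbb P(\xi_r\notin[\delta,1-\delta])\ge\mathbb P(\nu\le r)/2.$$

Define a law $\mathbb P'$ on the labels as follows. In each generation $i\le\nu$, each label is $1$ with probability $\xi_{i-1}+2/r$ instead of $\xi_{i-1}$. This is at most one, since $r\ge4/\delta$. Then

$$1\ge\mathbb E'\xi_{\nu\wedge r}-\xi_0=\tfrac2r\,\mathbb E'[\nu\wedge r]\ge2\,\mathbb P'(\nu>r),$$

so $\mathbb P'(\nu\le r)\ge1/2$.

At most $rJ$ picks are changed. Under $\mathbb P$, the likelihood ratio of each has conditional second moment

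$$1+\frac{(2/r)^2}{\xi_{i-1}(1-\xi_{i-1})}\le1+\frac{16}{\delta r^2}.$$

Thus $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^{16J/(\delta r)}$. The Cauchy–Schwarz inequality gives $1/4\le\mathbb P(\nu\le r)\,e^{16J/(\delta r)}$. ∎

### A.3 Second Moments

*Proof of Lemma 4.* Let $f\ge0$ be bounded. Separating diagonal and off-diagonal terms gives

$$\mathbb E[\hat\gamma_n(v)\hat\gamma_n(f)\mid\mathcal F_{n-1}]=\Big(1-\frac1J\Big)\hat\gamma_{n-1}(Qv)\hat\gamma_{n-1}(Qf)+\frac{\hat Z_{n-1}}J\hat\gamma_{n-1}(Q(Gvf)).$$

By Condition 1, this is at most $(1+B^2/J)\hat\gamma_{n-1}(v)\hat\gamma_{n-1}(Qf)$. Iterating, we obtain

$$\mathbb E[\hat Z_n\hat\gamma_n(f)]\le\mathbb E[\hat\gamma_n(v)\hat\gamma_n(f)]\le Be^{B^2}\gamma_n(f)\qquad(0\le n\le J).$$

For any bounded $f$, it follows that

$$\mathbb E\Delta_n(f)^2\le\frac1J\,\mathbb E\big[\hat Z_{n-1}\hat\gamma_{n-1}(Q(Gf^2))\big]\le\frac{B^2e^{B^2}}J\gamma_n(f^2).$$

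For the second claim, let $L=\hat\gamma_n(\mathbf 1_\Lambda)$. Then

$$L-\ell_n=\sum_{k=1}^n\Delta_k(Q^{n-k}\mathbf 1_\Lambda),$$

and the terms are orthogonal. By (2), $\gamma_k((Q^{n-k}\mathbf 1_\Lambda)^2)\le B\ell_n$. Hence $\operatorname{Var}L\le Cn\ell_n/J$. Since $L>0$ implies $T>n$, the claim follows from $(\mathbb EL)^2\le\mathbb P(L>0)\,\mathbb EL^2$. ∎

### A.4 Extinction of Live Particles

*Proof of Lemma 5.* For $f\ge0$, we have $\mathbb E'[\hat\gamma_i(f)\mid\mathcal F_{i-1}]\le e^\theta\hat\gamma_{i-1}(Qf)$. Iterating gives

$$\mathbb E'U_n\le e^{\theta n}\gamma_n(u)\le eB\ell_n.\tag{8}$$

**One round.** Let $i\ge m_0$, and condition on $\mathcal F_i$ on the event $\{\sigma>i\}$. Put

$$a=e^\theta U_i,\qquad b=\frac Z{4e},\qquad q=\frac a{a+b}.$$

By (4) and $Z\le B$, both $a$ and $b$ are at most $6B$.

A live particle has a live parent. Under $\mathbb P'$, a new particle is therefore live with probability at most $a/\hat Z_i$. By (4), it is finished with probability at least $b/\hat Z_i$. Hence it is live with probability at most $q$.

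The variable $JU_{i+1}$ is a sum of $J$ independent copies of $Y=\hat Z_i\,G(X_{i+1}^1)\,u(X_{i+1}^1)$. We have $\mathbb E'Y\le a$ and $\mathbb P'(Y>0)\le q$.

Let $0<\lambda\le1/(6B)$, and let $\beta_0+\beta_1y$ be the tangent to $1-e^{-\lambda y}$ at $y=a+b$. Concavity gives $\beta_0,\beta_1\ge0$ and $1-e^{-\lambda Y}\le\beta_0\mathbf 1\{Y>0\}+\beta_1Y$. Thus

$$\mathbb E'[1-e^{-\lambda Y}]\le\beta_0q+\beta_1a=q\big(1-e^{-\lambda(a+b)}\big).$$

We now use $e^x\ge1+x+x^2/3$ for $x\ge-1$, followed by $1+y\ge e^{3y/4}$ for $0\le y\le1/3$. This gives

$$\mathbb E'e^{-\lambda Y}\ge e^{-\lambda a}\big((1-q)e^{\lambda a}+qe^{-\lambda b}\big)\ge e^{-\lambda a}\Big(1+\frac{\lambda^2ab}3\Big)\ge e^{-a(\lambda-b\lambda^2/4)}.$$

Write $\lambda=1/d$, and note that $\lambda-b\lambda^2/4\le1/(d+b/4)$. For $d\ge6B$, we conclude that

$$\mathbb E'\big[1-e^{-JU_{i+1}/d}\mid\mathcal F_i\big]\le1-e^{-JU_i/d'},\qquad\text{where }d'=e^{-\theta}(d+b/4).\tag{9}$$

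**Iteration.** Let $d_0=6eB$ and $d_{j+1}=e^{-\theta}(d_j+b/4)$. For $j\le k$, we have $d_j\ge(d_0+jb/4)/e\ge6B$. For $0\le j\le k-1$, define

$$y_j=\mathbb E'\big[1-e^{-JU_{n+k-1-j}/d_j};\ \sigma>n+k-1-j\big].$$

By (9), $y_0\le y_1\le\cdots\le y_{k-1}$. By (8), $y_{k-1}\le J\,\mathbb E'U_n/d_{k-1}\le CJ\ell_n/k$.

**The last round.** Let $i=n+k-1$. Since $1-q\ge e^{-a/b}$, on $\{\sigma>i\}$ we have

$$\mathbb P'(T>n+k\mid\mathcal F_i)\le1-(1-q)^J\le1-e^{-eJU_i/b}\le\frac{ed_0}b\big(1-e^{-JU_i/d_0}\big).$$

The last step uses $1-e^{-Rx}\le R(1-e^{-x})$ for $R\ge1$ and $x\ge0$. Hence $\mathbb P'(T\wedge\sigma>n+k)\le(ed_0/b)\,y_0\le CJ\ell_n/k$. ∎

### A.5 The Exit Probability

*Proof of Lemma 6.* Lemma 5, with $\theta=0$ and $k\to\infty$, shows that $T\wedge\sigma<\infty$ almost surely. It remains to bound the probability that $\sigma$ is finite and at most $T$.

Let $D=2B^2\max_{f\in H}\|f\|_\infty$. Since $v\in H$, we have $D\ge\eta$. Fix $n\ge m_0$ and $f\in H\cup(-H)$, and put $\kappa=\eta/(4D^2n)$.

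Define $\mathbb P'$ as follows. In each round $i\le\sigma\wedge4n$, multiply the law of each new particle by $\exp(\kappa\hat Z_{i-1}Gf)$, and normalize. Whether $i\le\sigma$ is determined by $\mathcal F_{i-1}$. In these rounds, (4) gives $|\hat Z_{i-1}Gf|\le D$. Thus $\mathbb P'$ is a $\theta$-perturbation with $\theta=2\kappa D$, and $2n\theta=\eta/D\le1$.

After centering the exponent, Hoeffding's lemma bounds the normalizing constant for each particle by $e^{\kappa^2D^2/2}$. At most $4nJ$ particles are affected, so

$$\frac{d\mathbb P'}{d\mathbb P}\ge\exp\big(\kappa JM_{\sigma\wedge4n}(f)-2nJ\kappa^2D^2\big).$$

On $\{\sigma\le4n,\ M_\sigma(f)>\eta\}$, the exponent is at least $c_1J/n$, where $c_1=\eta^2/(8D^2)$. Hence, for every event $S\in\mathcal F_{4n}$,

$$\mathbb P\big(S,\ \sigma\le4n,\ M_\sigma(f)>\eta\big)\le e^{-c_1J/n}\,\mathbb P'(S).\tag{10}$$

First take $n=m_0$, let $S$ be the whole space, and sum (10) over $f$. This gives

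$$\mathbb P(\sigma\le2m_0)\le2|H|e^{-c_1J/m_0}\le2|H|\,\Psi(c_1J/m_0),$$

because $\ell_0=1$.

Next take $S=\{T\wedge\sigma>2n\}$. Lemma 5 with $k=n$ gives $\mathbb P'(S)\le CJ\ell_n/n$. Summing (10) over $f$, we obtain

$$\mathbb P(2n<\sigma\le4n,\ \sigma\le T)\le C\,\frac Jn\,\ell_ne^{-c_1J/n}\le C\,\Psi(c_1J/2)\,\frac Jn\,e^{-c_1J/(2n)}.$$

Finally, sum over $n=m_0,2m_0,4m_0,\ldots$. Along this sequence, the sum of $(J/n)e^{-c_1J/(2n)}$ is bounded uniformly in $J$. Since $\Psi$ is nonincreasing, the lemma holds with $c=c_1/\max(2,m_0)$. ∎
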